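\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\spnewtheorem{assumption}{Assumptions}{\bf}{\rm}

\begin{document}

\title{Optimality of stochastic subspace descent for gradient-free optimization without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Stochastic subspace descent uses $\ell$ directional derivatives per iteration. On a $\lambda$-smooth function of $d$ variables with Polyak--\L ojasiewicz constant $\gamma$, it reduces the error by a factor $\epsilon$ in $\mathcal{O}\big(\frac{d\lambda}{\ell\gamma}\log\frac1\epsilon\big)$ iterations. We prove that no randomized algorithm improves on this by more than an absolute constant. The lower bound holds in every dimension above $1000$, for arbitrarily large $\lambda/\gamma$ and arbitrarily small $\epsilon$. For $\ell\le d/2$ it holds even if each iteration reveals the entire objective on an $\ell$-dimensional affine subspace chosen by the algorithm. Thus line searches, curvature models, adaptive subspaces and exact subspace minimization all leave the worst-case rate unchanged. The non-convex rate of the method is optimal in the same sense. This settles an open question about directional derivatives, and removes the requirement that the dimension grow with the accuracy from the known bound for function values. We also give upper and lower bounds in terms of all the eigenvalues of a bound on the Hessian.
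\keywords{Randomized methods \and gradient-free \and lower bounds \and Polyak--\L ojasiewicz inequality}
\subclass{90C56 \and 90C60 \and 90C26}
\end{abstract}

\section{Introduction}

This paper concerns the cost of solving
\begin{equation}
\min_{\x\in\R^d} f(\x)
\end{equation}
when $f$ has a $\lambda$-Lipschitz gradient but can be examined along only a few directions at a time. Kozak, Becker, Doostan and Tenorio \cite{kozak} proposed stochastic subspace descent (SSD),
\begin{equation}\label{eq:ssd}
\x_{k+1}=\x_k-\alpha\bP_k\bP_k^\top\nabla f(\x_k),
\end{equation}
in which the columns of $\bP_k\in\R^{d\times\ell}$ span a uniformly random subspace. Write $f_e=f-f_*$ for the error. Their main rate assumes the Polyak--\L ojasiewicz (PL) inequality with constant $\gamma$, and no convexity. With $\alpha=\ell/(d\lambda)$ it reads
\begin{equation}\label{eq:rate}
\E f_e(\x_k)\le\Big(1-\frac{\ell\gamma}{d\lambda}\Big)^k f_e(\x_0).
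\end{equation}
Counted in directional derivatives, this is the cost of gradient descent with the gradient assembled one coordinate at a time. There are three natural reasons to hope for more, and all are raised in \cite{kozak}.

\paragraph{More work inside the subspace}
Recursion \eqref{eq:ssd} takes one fixed step and then discards its subspace, whereas the experiments of \cite{kozak} gain a great deal from a line search. The extreme form of this idea is
\begin{equation}\label{eq:exact}
\x_{k+1}\in\arg\min\{f(\x):\x\in\x_k+\mathrm{col}(\bP_k)\}.
\end{equation}
Such a step is not local, so lower bounds for local oracles say nothing about it.

\paragraph{Learning from earlier iterations}
A design problem may have a fixed number of parameters and a far larger condition number. A run then uses many more than $d^2$ evaluations, which seems ample for learning curvature or adapting the directions. For convex functions this hope is justified, since about $d^2$ function values suffice up to logarithmic factors \cite{protasov}. Lower bounds whose dimension grows with the number of iterations cannot rule out a similar saving without convexity.

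\paragraph{Decaying eigenvalues}
The authors of \cite{kozak} observe that small subspaces work best when the Hessian spectrum decays quickly. They ask how $\ell$ should be chosen in terms of all the eigenvalues.

We show that, under the assumptions that give \eqref{eq:rate}, the first two ideas gain at most a constant factor in the worst case. The third gives a real gain, and uniformly random subspaces obtain nearly all of it.

\subsection{Related work}

\paragraph{Subspace methods}
Random subspaces have been combined with exact line searches \cite{stich}, cubic models \cite{hanzely}, interpolation models \cite{cartisroberts} and global solvers \cite{cmo}. Our lower bound covers all of these. Rates involving the trace of a Hessian bound appear in \cite{yueweak,omiya}. For sketch-and-project methods, Derezi\'nski and Rebrova \cite{dr} showed that the leading eigenvalues drop out of the rate.

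\paragraph{Lower bounds without gradients}
Dorn et al.\ \cite{dorn} proved that smooth strongly convex minimization needs $\Omega(d\min\{d,\sqrt{\lambda/\gamma}\})$ function values, and separately that it needs $\Omega(d\log(1/\epsilon))$ at a fixed condition number. Now consider finding a point with $\norm{\nabla f}^2\le\epsilon$, and put $M=\lambda f_e(\x_0)/\epsilon$. A 2026 result of Xia et al., as reported in \cite{peng}, shows that randomized methods need $\Omega(dM)$ function values when $d\gtrsim M\log M$. Peng, Tang and Jia \cite{peng} prove this bound for deterministic methods with directional derivatives when $M\le d/\log(ed)$, and state the randomized case as open. They also prove a randomized bound $\Omega(rM)$ when the curvature has trace at most $r\lambda$ and $d\ge rM$. In each of these non-convex results the bound is at most of order $d^2$.

\paragraph{Lower bounds with gradients}
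Gradient descent is optimal for stationarity \cite{carmon} and under the PL inequality \cite{yuepl}; see \cite{masiha} for related inequalities. The chain constructions in \cite{carmon,yuepl} use a new dimension for each iteration. Stationarity in fixed dimension is studied in \cite{vavasis,bm,hz}, and the optimality of gradient descent in that setting is a subject of the recent preprint \cite{fixed}. We claim no novelty for the case of Theorem~\ref{thm:nonconvex} with full gradients and fixed $d$. Hiding the solution at the end of a descending path is an old idea \cite{aldous,vavasis}. Comparing a run with one in which undiscovered parts of the function are erased is also standard \cite{carmon}, and nested rescaled copies are used in \cite{dorn}.

\subsection{Structure of this document and contributions}

Section~\ref{sec:lower} contains the main result, Theorem~\ref{thm:main}, and its consequences for directional derivatives and stationary points. The new ingredient is a construction that hides an arbitrarily long descending path in a fixed dimension. It loses no logarithmic factor in smoothness, creates no stationary point, and stays hidden from queries that reveal whole subspaces. Section~\ref{sec:spectrum} treats general spectra. There, Theorem~\ref{thm:upper}$(i)$ is a known type of estimate included for comparison, while part $(ii)$ and Corollary~\ref{cor:spectrum} appear to be new. Section~\ref{sec:examples} works out two families of spectra. All proofs are in the Appendix.

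Vectors and matrices are bold, and norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Main results}

\begin{assumption} We refer to the following conditions.
\begin{enumerate}[leftmargin=3em]
\item[(A0)] The matrices $\bP_k$ are independent, and each is $\sqrt{d/\ell}$ times $\ell$ columns of a Haar-distributed orthogonal matrix.
\item[(A1)] $f:\R^d\to\R$ has a $\lambda$-Lipschitz gradient.
\item[(A1')] $f$ has a Lipschitz gradient, and for a matrix $\A\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$,
\[
f(\x+\bv)\le f(\x)+\nabla f(\x)^\top\bv+\tfrac12\bv^\top\A\bv\quad\text{for all }\x,\bv.
\]
\item[(A2)] $f$ has a minimizer, with value $f_*$.
\item[(A3)] $\norm{\nabla f(\x)}^2\ge2\gamma f_e(\x)$ for all $\x$, where $\gamma>0$.
\end{enumerate}
\end{assumption}

\begin{definition}[Subspace method]
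At iteration $k$, an \emph{$\ell$-dimensional subspace method} chooses an affine subspace $E_k\subset\R^d$ of dimension at most $\ell$ and receives the restriction of $f$ to $E_k$. After $K$ iterations it returns a point $\hat\x\in\R^d$. Its choices are arbitrary measurable functions of the earlier answers and a random seed.
\end{definition}

The subspaces need not pass through earlier iterates. Memory and computation are unlimited, and the method may know $\lambda$, $\gamma$, $\A$ and $f_*$.

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}[Optimality under the PL inequality]\label{thm:main}
Let $d>1000$, $\lambda\ge C\gamma$, $\x_0\in\R^d$ and $\Delta>0$. There is a random function $f$, always satisfying (A1), (A2), (A3) and $f_e(\x_0)=\Delta$, such that the following hold for all $1\le\ell\le d/2$ and $0<\epsilon\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item Every $\ell$-dimensional subspace method with
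\[
K\le c\,\frac{d\lambda}{\ell\gamma}\log\frac1\epsilon
\]
iterations has $\Prob\big(f_e(\hat\x)\le\epsilon\Delta\big)\le1/10$.
\item Suppose that the method may choose $2^d$ such subspaces per iteration, and also receives all derivatives of $f$ that exist at their points, in all directions. The same conclusion holds for $K\le c\,(\lambda/\gamma)\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

By averaging, each method fails with probability at least $9/10$ on some fixed function. Solving for $\epsilon$ in part $(i)$ gives, for every $K$,
\[
\E f_e(\hat\x)\ge\frac9{20}\exp\Big(-C\,\frac{\ell\gamma}{d\lambda}K\Big)f_e(\x_0),
\]
which is \eqref{eq:rate} reversed, up to constants. Part $(ii)$ shows that the factor $\lambda/\gamma$ survives Newton steps, searches over Krylov subspaces and massive parallelism.

A function value or a directional derivative can be read from the restriction of $f$ to a line. The case $\ell=1$ therefore gives the following.

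\begin{corollary}[Directional derivatives]\label{cor:dd}
For the parameters of Theorem~\ref{thm:main}, consider a randomized algorithm that attains $f_e(\hat\x)\le\epsilon f_e(\x_0)$ with probability at least $1/2$ on every function satisfying (A1), (A2), (A3). It needs at least $c\,d(\lambda/\gamma)\log(1/\epsilon)$ function values and directional derivatives in the worst case.
\end{corollary}

Hence \eqref{eq:ssd} is optimal for every $1\le\ell\le d$, and varying $\ell$ during the run cannot improve the order of the total cost.

\begin{theorem}[Non-convex optimality]\label{thm:nonconvex}
Let $d>1000$, $1\le\ell\le d/2$ and $\lambda\Delta\ge C\epsilon>0$. Suppose that an $\ell$-dimensional subspace method attains $\norm{\nabla f(\hat\x)}^2\le\epsilon$ with probability at least $1/2$ on every $f$ satisfying (A1), (A2) and $f_e(\x_0)\le\Delta$. Then
\[
K\ge c\,\frac{d\lambda\Delta}{\ell\epsilon}.
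\]
In particular, randomized algorithms need $c\,d\lambda\Delta/\epsilon$ function values and directional derivatives.
\end{theorem}

This matches \cite[Theorem 3]{kozak} and answers the question in \cite{peng}. No relation between $d$ and $\epsilon$ is required.

\begin{remark}
Some restrictions on $d$ and $\ell$ are necessary. If $\ell=d$, one iteration reveals $f$. If $d=1$, the sign of the derivative of a PL function locates its minimizers, and bisection needs only $\mathcal{O}(\log(\lambda/(\gamma\epsilon)))$ steps. We have not optimized the threshold $1000$, and our proof gives extremely poor values of $c$ and $C$.
\end{remark}

The idea of the construction is as follows. The function decreases along a narrow valley that turns at random, and following one turn takes about $d/\ell$ iterations. However, a valley of depth $D$ with bounded curvature has width about $\sqrt D$. Once it is deep, a method could follow its walls and skip the turns.

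We therefore surround each stretch of the valley by a wide \emph{room}, whose floor lies only slightly above the valley and slopes back toward the entrance. Knowing where the room is does not reveal where the valley leaves it. Rooms are placed at random inside larger rooms, at doubly exponentially growing scales. At every scale, guessing the position of a later room costs more than walking to it, and the losses are summable over the scales.

\subsection{Dependence on the eigenvalues}\label{sec:spectrum}

\begin{theorem}[Rates for a general spectrum]\label{thm:upper}
Assume (A0), (A1'), (A2), (A3) and $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Recursion \eqref{eq:ssd} with $\alpha=(2\lambda_1+\tr\A/\ell)^{-1}$ satisfies $\E f_e(\x_k)\le(1-\alpha\gamma)^kf_e(\x_0)$.
\item If the minima in \eqref{eq:exact} are attained, that recursion satisfies
\[
\E f_e(\x_k)\le\Big(\frac{\nu_\ell}{\nu_\ell+\gamma}\Big)^kf_e(\x_0),\qquad \nu_\ell=\frac4\ell\sum_{i\ge\ell/2}\lambda_i .
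\]
\end{enumerate}
\end{theorem}

Exact minimization thus removes the leading eigenvalues, without convexity and without knowledge of $\A$. For the converse, define
\[
\Lambda_\ell=\max\{i\lambda_i:\ i\ge2\ell,\ i>1000,\ \lambda_i\ge C\gamma\},
\]
with $C$ as in Theorem~\ref{thm:main} and an empty maximum equal to zero. Let $K_\ell(\epsilon)$ be the least number of iterations with which some $\ell$-dimensional subspace method attains $f_e(\hat\x)\le\epsilon f_e(\x_0)$, with probability at least $1/2$, on every $f$ satisfying (A1'), (A2), (A3).

\begin{corollary}[Complexity for a general spectrum]\label{cor:spectrum}
For every $\A\succeq0$, $1\le\ell\le d$ and $0<\epsilon\le1/2$,
\[
c\,\frac{\Lambda_\ell}{\ell\gamma}\log\frac1\epsilon\ \le\ K_\ell(\epsilon)\ \le\ C\Big(1+\frac1{\ell\gamma}\sum_{i\ge\ell/2}\lambda_i\Big)\log\frac1\epsilon .
\]
\end{corollary}

The two sides are close because $\sum_{i\ge p}\lambda_i\le(1+\log(d/p))\max_{i\ge p}i\lambda_i$. For example, let $500<\ell\le d/4$ and $\lambda_d\ge C\gamma$. Then uniformly random subspaces of dimension $4\ell$ are within a factor $\mathcal{O}(\log(d/\ell))$ of the best adaptive subspaces of dimension $\ell$, even when the latter are chosen with knowledge of the eigenvectors.

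\section{Examples}\label{sec:examples}

The following spectra are modelled on the experiments in \cite{kozak}. The statements concern the worst function with each spectrum.

\subsection{Low intrinsic dimension}

Let $\A$ be $\lambda$ times a projection of rank $r>1000$, with $\lambda\ge C\gamma$. For $\ell\le r/2$,
\[
K_\ell(\epsilon)=\Theta\Big(\frac{r\lambda}{\ell\gamma}\log\frac1\epsilon\Big)
\]
in every ambient dimension $d\ge r$. The simple recursion \eqref{eq:ssd} attains this rate. Likewise, Theorem~\ref{thm:nonconvex} in dimension $r$ gives the bound $\Omega(rM)$ of \cite{peng} for all $M\ge C$, with $d\ge r$ in place of $d\ge rM$.

\subsection{Polynomial decay}

Let $\lambda_i=\lambda i^{-p}$, with $d>1000$, $\lambda_d\ge C\gamma$ and $\ell\le d/2$. Up to constants depending only on $p$,
\[
K_\ell(\epsilon)\asymp\frac\lambda\gamma\log\frac1\epsilon\cdot
\begin{cases}d^{1-p}/\ell,&0\le p<1,\\ \ell^{-p},&p>1.\end{cases}
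\]
For slow decay, doubling $\ell$ roughly halves the number of iterations. For fast decay, exact subspace minimization gains more than that.

If cost is counted in directional derivatives, the extra gain disappears. In both examples $\Lambda_1\asymp\tr\A$, so every algorithm needs on the order of $(\tr\A/\gamma)\log(1/\epsilon)$ derivatives. By Theorem~\ref{thm:upper}$(i)$, SSD attains this cost for every $\ell\le\tr\A/\lambda_1$. The largest such $\ell$ allows the most parallel work while keeping the total cost optimal.

\section{Conclusions}

The rates of stochastic subspace descent for PL functions and for general non-convex functions cannot be improved by more than a constant. This remains true in a fixed dimension, and when an arbitrary amount of work is allowed inside each subspace. A faster method must use further structure, such as convexity, a decaying spectrum or a Lipschitz Hessian.

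Three questions remain. We do not know the smallest dimension in which Theorem~\ref{thm:main} holds. We have not treated subspaces of dimension close to $d$. Finally, Corollary~\ref{cor:spectrum} leaves a logarithmic gap for borderline spectra such as $\lambda_i=\lambda/i$.

\appendix
\section{Proofs of main results}

\subsection*{Construction for Theorem \ref{thm:main}}

We construct a function $g\ge0$ whose gradient is bounded away from zero off its minimizer. The objective will be a multiple of $g^2$.

Put $m=d-1\ge1000$ and write $\x=(t,\y)\in\R\times\R^m$. We call $t$ \emph{time}, although it is an ordinary coordinate that a method may set freely. Balls $B(\bc,r)$ are closed balls in $\R^m$.

Fix a nondecreasing $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$, is convex on $(-\infty,1/2]$, and satisfies $\chi(s)+\chi(1-s)=1$. Convexity gives $\chi'\ge\min\{\chi,1-\chi\}$. The \emph{bump} of a ball $B=B(\bc,r)$ is
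\[
\psi_B(\y)=\chi\big(2-2\norm{\y-\bc}/r\big).
\]
It vanishes outside $B$ and equals $1$ on the \emph{core} $B(\bc,r/2)$. If $\bc$ and $r$ depend on $t$, then
\begin{equation}\label{eq:bump}
\norm{\nabla_\y\psi_B}\ge\frac{\min\{\psi_B,1-\psi_B\}}{r},\qquad
|\partial_t\psi_B|\le(\norm{\bc'}+|r'|)\,\norm{\nabla_\y\psi_B}.
\end{equation}

\paragraph{Weighted balls}
At each time $t<0$ there will be a nested family of balls with weights $a_B(t)\ge0$, and
\begin{equation}\label{eq:g}
g(t,\y)=-t+\sum_Ba_B(t)\big(1-\psi_B(t,\y)\big).
\end{equation}
The innermost ball is the \emph{lead}, and the others are \emph{rooms}. The lead gains weight at rate $2$ at all times. In addition, at most one of the following operations is in progress at any time. A quantity \emph{passes} from $p$ to $p'$ during $[t_0,t_0+h]$ if it equals $p+(p'-p)\chi((t-t_0)/h)$ there.
\begin{itemize}
\item \emph{Move.} The center and radius of the lead pass to new values.
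\item \emph{Open a room of radius $R$.} The lead is duplicated. The copy becomes a room and takes all but $R$ of the lead's weight. Its radius then passes to $R$ in time $R$.
\item \emph{Close.} The weight of the innermost room passes to zero, and what it loses is added to the lead. The room is then deleted.
\end{itemize}
Duplication and deletion do not change \eqref{eq:g}. Since $\chi$ is flat at $0$ and $1$, consecutive operations join smoothly. Until a room of final radius $R$ starts to close,
\begin{equation}\label{eq:weight}
\text{the balls strictly inside it have total weight }R+2\,(\text{its age}).
\end{equation}

\paragraph{Scales}
Let $R_j=R_0^{(6/5)^j}$ for $j\ge-1$, and $\delta_j=R_j^{-1/30}$. Here $R_0$ is a sufficiently large absolute constant. In terms of $\rho=R_{j-1}$,
\begin{equation}\label{eq:exp}
\delta_j=\rho^{-\frac1{25}},\quad R_j=\rho^{\frac{30}{25}},\quad R_{j+1}=\rho^{\frac{36}{25}},\quad R_j^{4/3}=\rho^{\frac{40}{25}},\quad R_{j+1}^{4/3}=\rho^{\frac{48}{25}}.
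\end{equation}
All comparisons of scales below follow from \eqref{eq:exp} for large $R_0$. Unnamed constants do not depend on $R_0$ until the final proof of Theorem~\ref{thm:main}.

\paragraph{Modules and tours}
A \emph{module of level $j$} is a sequence of operations that starts and ends with a lead of radius $R_{j-1}$. If the lead starts at $\bc$, all balls of the module stay in $B(\bc,R_j)$. The lead ends at a point called the \emph{exit}, at distance $R_j/4$ from $\bc$. Running a sequence of operations \emph{at scale $\sigma$} multiplies its lengths and durations by $\sigma$. All vectors $\bu$ below are independent and uniform on the unit sphere of $\R^m$.

A module of level $0$ is one move, from $\bc$ to $\bc+R_0\bu/4$, in time $R_0^{4/3}$.

A \emph{tour of level $j$} from $\bc$, with scales $\sigma_1,\dots,\sigma_b\in(0,1]$ and final radius $r'\le R_j$, consists of the following steps. Put $R=R_{j+1}$, and define the \emph{stops} $\bc_i=\bc+R\bu_i/4$ for $1\le i\le b+1$.
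\begin{enumerate}
\item Open a room of radius $R$.
\item For $i=1,\dots,b$, move the lead to $B(\bc_i,\sigma_iR_{j-1})$ in time $R$, and then run an independent module of level $j$ at scale $\sigma_i$.
\item Move the lead to $B(\bc_{b+1},r')$ in time $R$.
\end{enumerate}
A module of level $j+1$ is a tour of level $j$ with $b=\lceil R_j^{4/15}\rceil$, all $\sigma_i=1$ and $r'=R_j$, followed by closing its room in time $R_{j+2}$.

Let $D_j$ be the duration of a module of level $j$, and let $N_j$ be the number of level $0$ modules in it. Then $N_{j+1}=bN_j$ and $D_{j+1}=b(D_j+R_{j+1})+2R_{j+1}+R_{j+2}$. We have
\begin{equation}\label{eq:D}
R_j^{4/3}\le N_jD_0\le D_j\le2R_j^{4/3}.
\end{equation}
The first two inequalities follow by induction, because $R_j^{4/15}=(R_{j+1}/R_j)^{4/3}$. They imply $D_{j+1}\le(1+6R_j^{-2/15})R_j^{4/15}D_j$. The third follows since $\prod_j(1+6R_j^{-2/15})\le2$.

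\paragraph{Halls}
Let $T\ge40R_0^{4/3}$ be a parameter, and choose $J$ with $40R_J^{4/3}\le T<40R_{J+1}^{4/3}$. Put $q=1-2D_J/T\in[0.9,1)$. Let $b$ be the least integer with $q^b\le\delta_J$, and put $\theta=q^b$. Then
\begin{equation}\label{eq:theta}
0.9\,\delta_J\le\theta\le\delta_J,\qquad b\le R_J,\qquad 4R_{J+1}\le\theta D_J,\qquad T\le50\,(\theta R_{J-1})^2 .
\end{equation}
During $[-T,-T\theta]$, start from a lead of radius $R_{J-1}$ and run a tour of level $J$ with $\sigma_i=q^{i-1}$ and $r'=\theta R_{J-1}$. The opening starts at time $-T$. Module $i$ occupies the middle half of $[-Tq^{i-1},-Tq^i]$, an interval of length $2\sigma_iD_J$. By \eqref{eq:theta} the gaps are long enough for the opening and the moves, and the lead is idle in the remaining time.

For every $n\in\mathbb Z$, run such a tour at scale $\theta^n$ during $[-T\theta^n,-T\theta^{n+1}]$, starting where the previous tour ended. Its room is called \emph{hall $n$} and is never closed. Hall $0$ is centered at $\mathbf 0$. The vectors $\bu$ are fixed arbitrarily for $n<0$ and are independent for $n\ge0$.

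Put $H_n=\theta^n(R_{J+1}+2T)\le3T\theta^n$. In accordance with \eqref{eq:weight}, hall $n$ has weight $H_{n-1}-H_n$, and the balls strictly inside it have total weight $H_n+2t$. All radii, weights and durations are nonrandom.

A room is opened only when the lead has enough weight, by \eqref{eq:weight} for the larger room around it. The choice of the stops also gives the following nesting property.
\begin{itemize}[leftmargin=2.5em]
\item[(N)] Of two balls present at the same time, one lies in the interior of the core of the other, unless they are the lead and a room being opened. In that case they are concentric.
\end{itemize}
The cores of the halls exhaust $\R^m$ as $n\to-\infty$, so the sum \eqref{eq:g} is locally finite. As $n\to\infty$ the halls shrink to a point $\y_*$. Let $\x_*=(0,\y_*)$. With $\psi_n$ the bump of the fully opened hall $n$, define
\begin{equation}\label{eq:gplus}
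g(t,\y)=t+\sum_{n\in\mathbb Z}(H_{n-1}-H_n)\Big[1-\chi\Big(2-\frac{t}{T\theta^n}\Big)\psi_n(\y)\Big],\qquad t\ge0 .
\end{equation}
Thus $g\ge|t|$ everywhere, and $g$ vanishes only at $\x_*$.

\subsection*{Smoothness and slope}

\begin{lemma}\label{lem:geom}
The function $g$ is continuous on $\R^d$ and $C^\infty$ away from $\x_*$. There are absolute constants $c_0,C_0>0$ such that, away from $\x_*$,
\[
\norm{\nabla g}\ge c_0,\qquad \norm{\nabla g}^2+g\,\norm{\nabla^2g}\le C_0T .
\]
\end{lemma}

\begin{proof}
Suppose that $\y$ lies outside hall $n+1$. Near $(0,\y)$, both \eqref{eq:g} and \eqref{eq:gplus} equal $t+H_n+\sum_{n'\le n}(H_{n'-1}-H_{n'})(1-\psi_{n'})$. Hence $g$ is smooth away from $\x_*$.

\emph{Lower bound.} For $t\ge0$, formula \eqref{eq:gplus} gives $\partial_tg\ge1$. Let $t<0$. Write $a$, $r$, $\psi$ for the weight, radius and bump of the lead. Let $w\ge0$ be the rate at which a closing room loses weight, with $w=0$ if no room is closing. We claim that
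\begin{equation}\label{eq:lead}
a\ge(1+w)\,r .
\end{equation}
If no room is closing, this follows from \eqref{eq:weight}. Suppose that a module of level $j$ is closing its room. Measure lengths and weights in units of the module's scale, so that $r=\rho=R_{j-1}$. By \eqref{eq:weight} and \eqref{eq:D}, the room has weight at most $R_{j+1}+2D_{j+1}$ if $j<J$, and at most $3T/\theta$ if $j=J$. Both are at most $\rho^2$. Hence $w\le C\rho^2/R_{j+1}=C\rho^{14/25}$. On the other hand, the tour has lasted at least $N_jD_0$, so $a\ge\rho^{40/25}$. This proves \eqref{eq:lead}.

By (N), the nonzero vectors $\nabla_\y\psi_B$ at a given point all have the same direction. Together with \eqref{eq:bump} and \eqref{eq:lead}, this gives
\[
G:=\norm{\nabla_\y g}=\sum_Ba_B\norm{\nabla_\y\psi_B}\ge(1+w)\min\{\psi,1-\psi\}.
\]
Let $\tilde\psi\ge\psi$ be the bump of the innermost room. Differentiating \eqref{eq:g} yields
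\[
\partial_tg=1-2\psi+w(\tilde\psi-\psi)-\sum_Ba_B\,\partial_t\psi_B .
\]
All centers and radii change at speed at most $C$, so the last sum has modulus at most $CG$. If $\psi\le1/2$, then $\partial_tg\ge1-(2+C)G$. If $\psi\ge1/2$, then
\[
\partial_tg\le-1+(2+w)(1-\psi)+CG\le-1+(2+C)G .
\]
In both cases $|\partial_tg|+(2+C)G\ge1$, as required.

\emph{Upper bound.} Let $t<0$. Group a room that is opening or closing with the lead, and let every other ball form its own group. For a group, put $\phi=\sum a_B\psi_B$, summed over its balls. Let $r$ be its smallest radius, and let $W$ be the total weight of the group and of everything inside it. The operation acting on the group, if any, lasts at least $r$ and has bounded speeds. Also $W\ge r$ if the group contains the lead. Therefore
\[
\norm{\nabla\phi}\le CW/r,\qquad\norm{\nabla^2\phi}\le CW/r^2 .
\]
Given $\x=(t,\y)$, take the innermost group that has a ball containing $\y$. By (N), near $\x$ we have $g=t-\phi+\text{const}$, and $g(\x)\le|t|+W$. It suffices to show that
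\begin{equation}\label{eq:need}
W(|t|+W)\le CTr^2 .
\end{equation}
There are two cases, according to the next ball outside the group.
\begin{itemize}
\item It is the room of a module of level $j+1\le J$ and scale $\sigma$. Then $r\ge\sigma R_{j-1}$ and $|t|\le\sigma T$. Moreover $W\le\sigma(R_{j+1}+2D_{j+1})\le\sigma\min\{R_{j-1}^2,T\}$. This gives \eqref{eq:need}.
\item It is hall $n$. Then $r\ge\theta^{n+1}R_{J-1}$, $|t|\le T\theta^n$ and $W\le3T\theta^n$. The last inequality of \eqref{eq:theta} gives \eqref{eq:need}.
\end{itemize}

Now let $t\ge0$. If term $n$ of \eqref{eq:gplus} is not locally constant at $\x$, then $\y$ lies in hall $n$ and $t\le2T\theta^n$. All earlier terms then vanish near $\x$. So there is at most one such term, and where there is one, $g(\x)\le CT\theta^{n-1}$. Its first and second derivatives are at most $CW/r$ and $CW/r^2$, with $W=H_{n-1}$ and $r=\theta^nR_{J+1}\le T\theta^n$. The bound follows again from \eqref{eq:theta}.

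Finally, $g$ has bounded gradient off $\x_*$, and $g(t,\y_*)\to0$ as $t\downarrow0$. Hence $g$ is continuous at $\x_*$. \qed
\end{proof}

\subsection*{The cost of following the lead}

We use the following consequence of \cite[Lemma 2.2]{dg}. That lemma states that the squared length $X$ of the projection of a uniform unit vector in $\R^m$ onto a fixed $p$-dimensional subspace satisfies $\Prob(X\le\beta p/m)\le(\beta e^{1-\beta})^{p/2}$ for $0<\beta<1$. It follows that, for a fixed linear subspace $U$ with $\dim U\le3m/4$,
\begin{equation}\label{eq:small}
\Prob\big(\dist(\bu,U)\le\delta\big)\le(4\delta)^{m/4},\qquad\delta>0 .
\end{equation}

We strengthen the method as follows. A query is an affine subspace $V\subset\R^m$ of dimension at most $\ell$, and its answer is the restriction of $g$ to $\R\times V$. Every $E_k$ lies in such a cylinder. In setting $(ii)$ of Theorem~\ref{thm:main}, an iteration consists of $2^d$ queries and the answers include derivatives. In both settings, a ball that misses $V$ affects the answer only through its weight.

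Put $K_0=\lfloor3m/(4\ell+4)\rfloor$ in setting $(i)$ and $K_0=1$ in setting $(ii)$. In setting $(i)$ we have $K_0\ge\max\{1,d/(6\ell)\}$. Put $K_j=N_jK_0$, and define $\eta_0=1/R_0$ and $\eta_{j+1}=\eta_j+1/R_j$. Then $\eta_j\le1/20$ for all $j$.

For a random set $Z\subset\R^m$, let $\tau(Z)$ be the number of iterations before the first one in which a query meets $Z$. We say that $Z$ \emph{costs $K$ with loss $\eta$} if
\[
\E\min\{\tau(Z),K\}\ge(1-\eta)K\quad\text{for every method.}
\]
In a statement about a module or a tour, all earlier vectors $\bu$ are fixed. For a module, or for the tour of a module, the answers are restricted to the time interval of that module. For the tour of a hall they are unrestricted. We describe everything at scale $1$, since other scales differ only by a dilation.

In a tour of level $j$, put $R=R_{j+1}$ and $\delta=\delta_j$. Let $\be_i$ be the exit of its $i$th module. Let $\Gamma_i$ be the union of the balls occupied by the lead as it moves from $\be_i$ to $\bc_{i+1}$. For $0\le h\le b$ define
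\[
Z_h=\bigcup_{h<i\le b+1}B(\bc_i,\delta R)\ \cup\bigcup_{h<i\le b}\Gamma_i .
\]
The ball $B(\bc_i,\delta R)$ contains the whole of module $i$. The ball $Z_b=B(\bc_{b+1},\delta R)$ contains the lead during the subsequent closing or, for a hall, contains all later halls.

\begin{lemma}\label{lem:cost}
The following hold for the modules and tours of level $j$ in the construction.
\begin{enumerate}[label=(\alph*)]
\item For a module with exit $\be$, the ball $B(\be,\delta_jR_j)$ costs $K_j$ with loss $\eta_j$.
\item For a tour and $0\le h\le b$, the set $Z_h$ costs $hK_j$ with loss $\eta_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement $(b)$ at level $j$ with $h=b$ implies $(a)$ at level $j+1$, because $\delta_{j+1}\le\delta_j$. It remains to prove $(a)$ at level $0$, and to deduce $(b)$ from $(a)$ at each level. We may fix the seed of the method.

\emph{Level $0$.} The lead has center $\bc+s\bu$ with $s$ a known function of time, and
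\[
\norm{\y-\bc-s\bu}^2=\norm{\y-\bc}^2-2s\,(\y-\bc)^\top\bu+s^2 .
\]
In setting $(i)$, the answer to $V$ is therefore determined by the projection of $\bu$ onto $\mathrm{span}(V-\bc)$, which has dimension at most $\ell+1$. So the first $K_0$ iterations can be simulated by revealing the inner products of $\bu$ with $K_0(\ell+1)\le3m/4$ adaptively chosen orthonormal vectors. Their span $U$ contains each $V-\bc$.

At every step, the unrevealed part of $\bu$ is conditionally uniform on a sphere in the orthogonal complement of the vectors used so far. Hence $\dist(\bu,U)$ has the same law as for a fixed subspace. If a query meets $B(\be,\delta_0R_0)$, then $\dist(\bu,U)\le4\delta_0$. In setting $(ii)$, the queries of the first iteration are independent of $\bu$. In either setting, \eqref{eq:small} gives
\[
\Prob(\tau<K_0)\le2^d(16\delta_0)^{m/4}\le\eta_0 .
\]

\emph{Lucky queries.} Consider a tour of level $j$, and put $S_i=\sigma_i\delta R_j$. For $1\le i\le b$, call $V$ \emph{lucky for $\bu_{i+1}$} if
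\[
\dist\big(\bu_{i+1},\ \mathrm{span}(V-\bc,\ \be_i-\bc)\big)\le12\delta .
\]
A query that meets $B(\bc_{i+1},\delta R)$ is lucky for $\bu_{i+1}$. We claim that so is a query that meets $\Gamma_i$ but misses $B(\be_i,S_i)$.

Indeed, during that move the radius of the lead starts at $\sigma_iR_{j-1}\le\delta S_i$ and ends at most at $R_j\le\delta R$. So for some $\y\in V$ and $s\in[0,1]$,
\[
\norm{(\y-\bc)-(1-s)(\be_i-\bc)-sR\bu_{i+1}/4}\le\delta(S_i+sR).
\]
Since $\norm{\bc_{i+1}-\be_i}\le R$, we have $S_i<\norm{\y-\be_i}\le sR+\delta(S_i+sR)$. Thus $S_i\le2sR$, and the right side of the display is at most $3\delta sR$. Dividing by $sR/4$ proves the claim.

Note also that $B(\be_i,S_i)\subset B(\bc_i,\delta R)$. We conclude:
\begin{itemize}[leftmargin=2.5em]
\item[(L)] A query that is lucky for none of $\bu_{i+1},\dots,\bu_{b+1}$ misses $Z_i$. If it also misses $B(\be_i,S_i)$, then it misses $\Gamma_i$.
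\end{itemize}

\emph{An auxiliary run.} To \emph{cut off} an answer at a given time means to set to zero, at all later times, the bumps of all balls strictly inside the room of the tour. Extend the method arbitrarily to such answers, and run it in stages $i=1,\dots,h$. Stage $i$ ends with its first iteration that meets $B(\be_i,S_i)$, or with its $K_j$th iteration if that comes sooner. Its answers are cut off at the end of module $i$, except that those of its last iteration are cut off at the arrival of the lead at $\bc_{i+1}$.

The stages before $i$ do not depend on the random vectors inside module $i$. Conditionally on all other vectors, the queries of stage $i$ are therefore those of a method that sees module $i$ alone. By $(a)$, the stage has expected length at least $(1-\eta_j)K_j$. The total length $L$ of the stages satisfies $L\le hK_j$ and $\E L\ge(1-\eta_j)hK_j$.

For $i'\ge i$, the vector $\bu_{i'+1}$ is independent of the pair formed by $\be_{i'}$ and the queries of stage $i$. This includes the last queries of the stage, which are chosen before their answers are seen. The span in the definition of luck has dimension at most $\ell+2\le3m/4$. Also $b\le R_j$ and $K_j\le mR_j^2$. By \eqref{eq:small}, the probability that some query of some stage $i$ is lucky for some $\bu_{i'+1}$ with $i'\ge i$ is at most
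\[
2^d\,b^2K_j\,(48\delta_j)^{m/4}\le4^mR_j^{4-m/160}\le\big(4R_j^{-1/500}\big)^m\le1/R_j .
\]
Here we used $48\delta_j\le R_j^{-1/40}$ and $m\ge1000$.

Outside this event, (L) shows that every cut-off answer equals the true answer and that no query meets $Z_h$. The true run then agrees with the auxiliary run for $L$ iterations, and $\tau(Z_h)\ge L$. Hence
\[
\E\min\{\tau(Z_h),hK_j\}\ge\E L-hK_j/R_j\ge(1-\eta_{j+1})hK_j . \qquad\qed
\]
\end{proof}

\subsection*{Theorem \ref{thm:main}}

Take $T=c_0^2\lambda/(C_0\gamma)$, which is at least $40R_0^{4/3}$ when $\lambda/\gamma$ exceeds an absolute constant. Put $f=\gamma g^2/(2c_0^2)$. Away from $\x_*$, Lemma~\ref{lem:geom} gives
\[
\norm{\nabla f}^2=\frac{\gamma^2g^2\norm{\nabla g}^2}{c_0^4}\ge2\gamma f,\qquad
\norm{\nabla^2f}\le\frac{\gamma C_0T}{c_0^2}=\lambda .
\]
Since $g$ is Lipschitz and vanishes at $\x_*$, the function $f$ is continuously differentiable there, with zero gradient. So (A1), (A2), (A3) hold, with $f_*=0$.

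Take $\x_0=(-T,\mathbf 0)$, where $g=T$. A translation and a rescaling $f\mapsto s^2f(\cdot/s)$ produce any prescribed $\x_0$ and $\Delta$ without changing $\lambda$ or $\gamma$. Success now means that $g(\hat\x)\le\sqrt\epsilon\,T$.

Let $I$ be the largest integer with $q^{I+1}>\sqrt\epsilon$. We have $q\ge0.9$, $\epsilon\le1/2$ and $\log(1/q)\le3D_J/T$. Hence
\[
I\ge\frac{\log(1/\epsilon)}{2\log(1/q)}-2\ge\frac{\log(1/\epsilon)}{6\log(1/q)}\ge\frac{T}{18D_J}\log\frac1\epsilon .
\]
By \eqref{eq:D},
\begin{equation}\label{eq:total}
IK_J\ge\frac{K_0T}{36D_0}\log\frac1\epsilon .
\end{equation}

Write $I=nb+h$ with $0\le h<b$, where $b$ is the number of modules in the tour of a hall. Let $Y_{n'}$ be the set $Z_b$ of hall $n'$ for $0\le n'<n$, and let $Y_n$ be the set $Z_h$ of hall $n$. These sets decrease with $n'$.

A successful point $(t,\y)$ has $\y\in Y_n$. To see this, note that $|t|\le g<T\theta^nq^{h+1}$, so module $h+1$ of hall $n$ has ended by time $t$. All balls strictly inside hall $n$ then lie in $Y_n$. If $\y\notin Y_n$, then \eqref{eq:g} or \eqref{eq:gplus} gives $g\ge t+H_n\ge T\theta^n$, a contradiction.

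Let the method query its output in every iteration after the $K$th. Success then implies $\tau(Y_n)\le K$.

Put $\tau_{n'}=\tau(Y_{n'})$ and $\tau_{-1}=0$. The answers in the first $\tau_{n'-1}$ iterations do not depend on the vectors of hall $n'$ or of later halls. So $\tau_{n'-1}$ is determined by the seed and the earlier halls. Conditionally on these, Lemma~\ref{lem:cost}$(b)$ applies to the rest of the run and bounds the truncated mean of $\tau_{n'}-\tau_{n'-1}$. We regard this difference as infinite if $\tau_{n'-1}$ is infinite. Summing over $n'$ gives
\[
\E\min\{\tau_n,IK_J\}\ge\tfrac{19}{20}\,IK_J .
\]
Markov's inequality, applied to $IK_J-\min\{\tau_n,IK_J\}$, yields $\Prob(\tau_n\le IK_J/2)\le1/10$. Both parts of the theorem now follow from \eqref{eq:total} and the two values of $K_0$. \qed

\subsection*{Theorem \ref{thm:nonconvex}}

Apply Theorem~\ref{thm:main}$(i)$ with $\gamma=\epsilon/\Delta$ and relative accuracy $1/2$. By (A3), $\norm{\nabla f(\hat\x)}^2\le\epsilon$ implies $f_e(\hat\x)\le\Delta/2$. The last statement is the case $\ell=1$. \qed

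\subsection*{Theorem \ref{thm:upper}$(i)$}

The fourth moments of a Haar matrix give
\[
\E[\bP\bP^\top\A\bP\bP^\top]=\frac{d\,[(d\ell+d-2)\A+(d-\ell)(\tr\A)\I]}{\ell(d-1)(d+2)}\preceq\frac1\alpha\I .
\]
Since $\E\bP\bP^\top=\I$, assumption (A1') shows that one step decreases $f$ by at least $\alpha\norm{\nabla f(\x_k)}^2/2$ in conditional expectation. Now apply (A3). \qed

\subsection*{Theorem \ref{thm:upper}$(ii)$}

We first show that, for each fixed $\bv$, the random subspace contains a vector $\hat\bv$ with
\begin{equation}\label{eq:unbiased}
\E\hat\bv=\bv,\qquad\E(\hat\bv-\bv)^\top\A(\hat\bv-\bv)\le\nu_\ell\norm{\bv}^2 .
\end{equation}
Work in an eigenbasis of $\A$, and realize the subspace as the range of a standard Gaussian matrix $\G\in\R^{d\times\ell}$. Put $p=\lceil\ell/2\rceil-1$ and $\Sigma=\sum_{i>p}\lambda_i$. As in \cite{hmt}, split $\G$ into its first $p$ rows $\G_1$ and the remaining rows $\G_2$. Split $\bv$ and $\A$ in the same way. Define
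\[
\hat\bv=\G\Big[\G_1^+\bv_1+\frac1{\ell-p}(\I-\G_1^+\G_1)\G_2^\top\bv_2\Big],
\]
where the terms involving $\G_1$ are absent if $p=0$.

The first block of $\hat\bv$ is exactly $\bv_1$. Given $\G_1$, the second block is a sum of two independent terms, because they use $\G_2$ on orthogonal subspaces. The term $\G_2\G_1^+\bv_1$ has mean zero. If $p\ge1$, then $\ell-p\ge2$, and the mean of an inverse Wishart matrix shows that the expected squared $\A_2$-seminorm of this term is $\Sigma\norm{\bv_1}^2/(\ell-p-1)$.

The other term is an average of $\ell-p$ independent copies of $\z\z^\top\bv_2$, with $\z$ standard Gaussian. Its mean is $\bv_2$, and its variance in the same seminorm is
\[
\frac{\Sigma\norm{\bv_2}^2+\bv_2^\top\A_2\bv_2}{\ell-p}.
\]
The total variance is at most $2\Sigma\norm{\bv}^2/(\ell-p)$, which proves \eqref{eq:unbiased}.

Apply (A1') at the point $\x_k+\bv$. By \eqref{eq:unbiased}, for every $\bv$ determined by $\x_k$,
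\begin{equation}\label{eq:prox}
\E[f_e(\x_{k+1})\mid\x_k]\le f_e(\x_k+\bv)+\tfrac12\nu_\ell\norm{\bv}^2 .
\end{equation}
Along the gradient flow from $\x_k$, assumption (A3) makes $f_e$ tend to zero. It also makes $\sqrt{f_e}$ decrease by at least $\sqrt{\gamma/2}$ per unit of arc length, as in \cite{karimi}. So for each $s\in(0,1)$ there is a $\bv$ with
\[
f_e(\x_k+\bv)=(1-s)^2f_e(\x_k),\qquad\norm{\bv}^2\le2s^2f_e(\x_k)/\gamma .
\]
Substituting in \eqref{eq:prox} gives the contraction factor $(1-s)^2+s^2\nu_\ell/\gamma$. Its infimum over $s$ is $\nu_\ell/(\nu_\ell+\gamma)$. \qed

\subsection*{Corollary \ref{cor:spectrum}}

The upper bound follows from Theorem~\ref{thm:upper}$(ii)$ and Markov's inequality. If a minimum in \eqref{eq:exact} is not attained, a sufficiently accurate approximate minimizer serves equally well in \eqref{eq:prox}.

For the lower bound, let $i$ attain the maximum in $\Lambda_\ell$. Apply Theorem~\ref{thm:main} on the span of the first $i$ eigenvectors of $\A$, with $\lambda=\lambda_i$. Extend the function to be constant in the other directions. It satisfies (A1'), (A2) and (A3). Each query in $\R^d$ is answered by one query to its projection onto that span, which has dimension at most $\ell$. \qed

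\begin{thebibliography}{99}
\bibitem{aldous} D. Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab. 11 (1983).
\bibitem{bm} S. Bubeck and D. Mikulincer, How to trap a gradient flow, COLT, 2020.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
\bibitem{cmo} C. Cartis, E. Massart and A. Otemissov, Global optimization using random embeddings, Math. Program. 200 (2023).
\bibitem{cartisroberts} C. Cartis and L. Roberts, Scalable subspace methods for derivative-free nonlinear least-squares optimization, Math. Program. 199 (2023).
\bibitem{dg} S. Dasgupta and A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures Algorithms 22 (2003).
\bibitem{dr} M. Derezi\'nski and E. Rebrova, Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition, arXiv:2208.09585.
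\bibitem{dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345.
\bibitem{fixed} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, arXiv:2612.42959.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).
\bibitem{hanzely} F. Hanzely, N. Doikov, P. Richt\'arik and Y. Nesterov, Stochastic subspace cubic Newton method, ICML, 2020.
\bibitem{hz} A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, COLT, 2023.
\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition, ECML PKDD, 2016.
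\bibitem{kozak} D. Kozak, S. Becker, A. Doostan and L. Tenorio, A stochastic subspace approach to gradient-free optimization in high dimensions, Comput. Optim. Appl. 79 (2021); arXiv:2003.02684.
\bibitem{masiha} S. Masiha, N. Kiyavash and P. Thiran, Sharp first-order lower bounds under $\alpha$-Polyak--\L ojasiewicz conditions, arXiv:2606.28278.
\bibitem{omiya} G. Omiya, P.-L. Poirion and A. Takeda, Randomized subspace Nesterov accelerated gradient, arXiv:2605.00740.
\bibitem{peng} Y. Peng, Z. Tang and W. Jia, Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace, arXiv:2610.27550.
\bibitem{protasov} V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, Math. Notes 59 (1996).
\bibitem{stich} S. U. Stich, C. L. M\"uller and B. G\"artner, Optimization of convex functions with random pursuit, SIAM J. Optim. 23 (2013).
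\bibitem{vavasis} S. A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993).
\bibitem{yuepl} P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak--\L ojasiewicz functions, COLT, 2023.
\bibitem{yueweak} P. Yue, L. Yang, C. Fang and Z. Lin, Zeroth-order optimization with weak dimension dependency, COLT, 2023; arXiv:2307.05753.
\end{thebibliography}

\end{document}
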